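# A Short Proof of Safe Stabilization for Hybrid CLF-CBF Control Around a Convex Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** Controllers that combine Control Lyapunov Functions (CLFs) and Control Barrier Functions (CBFs) can stall on the boundary of an obstacle. For a bounded convex polytope in dimension $n\ge2$, Matias and Silvestre removed these deadlocks by switching both a safe half-space and a target point. Their main theorem assumes a safe stabilizing controller for each such pair. It concludes that the switched controller is safe and asymptotically stabilizes the goal from every safe initial state. We give a simpler proof for the same strategy under the same hypotheses. Instead of following the trajectory from target to target, we take one limit in the last mode, which replaces a reachability lemma and a terminal case analysis. We also prove the Lyapunov stability part of the theorem, which the original argument does not address.

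## I. Introduction

A controller that steers a system around an obstacle must avoid collisions without losing the ability to reach its goal. Hybrid feedback meets both requirements by switching among simpler controllers. Its analysis must then show that every switch is well defined and safe, that switching ends, and that the state does not stall on the way. This paper gives a short verification of these facts for the strategy of Matias and Silvestre [1].

### A. Literature Review

Quadratic programs are the usual way of enforcing CLF and CBF conditions together [2]. However, the resulting closed loop may have unwanted asymptotically stable equilibria on the boundary of the safe set [3].

Several hybrid designs avoid such equilibria. The authors of [4] treat ellipsoidal obstacles, and those of [5] add an avoidance mechanism to a given stabilizer. In [6], CBFs are equipped with a logic variable that selects a half-space outside a polytope. As discussed in [1], this last design resolves deadlocks only for suitable combinations of polytope and goal.

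The strategy in [1] lifts that restriction by switching the target point as well. Its guarantee is [1, Theorem 3], and the proof given there is the only one known to us. That proof shows that each intermediate target forces a jump in finite time, deduces that the goal eventually becomes the target, and then distinguishes two cases for the subsequent jumps.

The principles involved are older. Placing the target of one controller in the domain of the next is the sequential composition of Burridge, Rizzi, and Koditschek [7]. A general convergence theorem for ordered switching appears in [8]. Excluding an unwanted limit because its gap exceeds the hysteresis width is the mechanism of synergistic Lyapunov functions [9].

### B. Paper Overview

We first show that a last mode exists and only then identify its target. The jump inequality gives both safety and a bound on the number of jumps. In the last mode, the absence of jumps forces the target to be the goal.

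The strategy, its ordering of the facets, and the observation that jumps are safe are due to [1]. The limit step follows the idea of [9]. Our contribution is the shorter argument and its completion by a stability proof. No result of these papers is invoked.

Section II states the hypotheses. Section III proves the theorem and derives two consequences, and Section IV applies the argument to plants with additional states. Section V gives examples and compares the two proofs, and Section VI concludes.

### C. Notation

Vectors and matrices are set in boldface, and $\boldsymbol\xi^+$ denotes the value of $\boldsymbol\xi$ after a jump. Balls are open and Euclidean. Ties in an $\arg\max$ may be broken arbitrarily.

## II. Preliminaries and Problem Statement

The plant is

$$\dot{\mathbf x}=\mathbf f(\mathbf x)+\mathbf G(\mathbf x)\mathbf u,\qquad \mathbf x\in\mathbb R^n,\quad \mathbf u\in\mathbb R^m,\quad n\ge2, \tag{1}$$

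with $\mathbf f$ and $\mathbf G$ locally Lipschitz. A solution is *complete* if it exists for all $t\ge0$. A set is *forward invariant* if solutions that start in it remain in it.

**Definition 1 (Asymptotic Stability).** An equilibrium is *stable* if, for each ball centered at it, all solutions starting sufficiently near it remain in that ball. It is *asymptotically stable with region of attraction including $\mathcal A$* if, in addition, all solutions starting in $\mathcal A$ are complete and converge to it.

For $q\in\mathcal Q=\{1,\dots,Q\}$, let $h_q(\mathbf x)=\mathbf n_q^\top\mathbf x-d_q$, where the $\mathbf n_q$ are pairwise distinct unit vectors. We assume that the polytope

$$\mathcal P=\{\mathbf x: h_q(\mathbf x)\le0\text{ for all }q\in\mathcal Q\}$$

is nonempty and bounded. The safe half-spaces and the safe set are

$$\mathcal C_q=\{\mathbf x:h_q(\mathbf x)\ge0\},\qquad \mathcal C=\bigcup_{q\in\mathcal Q}\mathcal C_q,$$

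and the goal is any point $\bar{\mathbf x}\in\mathcal C$.

**Definition 2 (Subproblem Controller).** A *mode* is a pair $\boldsymbol\xi=(\hat{\mathbf x},q)$ whose *target* $\hat{\mathbf x}$ lies in $\mathcal C_q$. A *subproblem controller* for $\boldsymbol\xi$ is a locally Lipschitz feedback $\mathbf k_{\boldsymbol\xi}:\mathbb R^n\to\mathbb R^m$ that makes $\mathcal C_q$ forward invariant for (1) and $\hat{\mathbf x}$ asymptotically stable with region of attraction including $\mathcal C_q$.

**Problem 1.** Given a subproblem controller for every mode, switch among them so that $\mathcal C$ is forward invariant and $\bar{\mathbf x}$ is asymptotically stable with region of attraction including $\mathcal C$.

For the switched system, these properties refer to the plant state $\mathbf x$. As in [1], the rule that selects the initial mode is part of the strategy.

## III. Hybrid Control Solution

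### A. Switching Logic

We first restate the strategy of [1], using a single target map for both initialization and jumps.

Fix a hysteresis width $\sigma$ and a synergy gap $\mu$ with $0<\sigma<\mu$. Define

$$\bar q=\arg\max_{p\in\mathcal Q}h_p(\bar{\mathbf x}),\qquad \mathbf v=\mathbf n_{\bar q},\qquad 
\hat{\mathcal Q}_q=\{p\in\mathcal Q:\mathbf v^\top\mathbf n_p>\mathbf v^\top\mathbf n_q\}\cup\{\bar q\}. \tag{2}$$

Then $\bar{\mathbf x}\in\mathcal C_{\bar q}$. Because the normals are distinct unit vectors,

$$\mathbf v^\top\mathbf n_p>\mathbf v^\top\mathbf n_q\quad\text{for all }p\in\hat{\mathcal Q}_q\setminus\{q\}. \tag{3}$$

For $q\ne\bar q$, let $\mathbf t_q=\mathbf v-(\mathbf v^\top\mathbf n_q)\mathbf n_q$, unless $\mathbf n_q=-\mathbf v$, in which case $\mathbf t_q$ is any nonzero vector orthogonal to $\mathbf v$. Either way,

$$\mathbf t_q\ne\mathbf 0,\qquad \mathbf n_q^\top\mathbf t_q=0,\qquad \mathbf v^\top\mathbf t_q=1-(\mathbf v^\top\mathbf n_q)^2. \tag{4}$$

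If $\bar{\mathbf x}\in\mathcal C_q$, the target map is the constant $\mathbf T_q\equiv\bar{\mathbf x}$. Otherwise, for $\mathbf x\in\mathcal C_q$, let $\tilde{\mathbf x}$ be the unique zero of $h_q$ on the segment from $\mathbf x$ to $\bar{\mathbf x}$, and set

$$\mathbf T_q(\mathbf x)=\tilde{\mathbf x}+\tau\mathbf t_q,\qquad 
\tau=\min\Big\{s\ge0:\max_{p\in\hat{\mathcal Q}_q}h_p(\tilde{\mathbf x}+s\mathbf t_q)\ge\mu\Big\}. \tag{5}$$

Each mode $\boldsymbol\xi=(\hat{\mathbf x},q)$ has a successor index and a gap function, both fixed while the mode lasts:

$$\hat q=\arg\max_{p\in\hat{\mathcal Q}_q}h_p(\hat{\mathbf x}),\qquad g_{\boldsymbol\xi}=h_{\hat q}-h_q. \tag{6}$$

From the initial state $\mathbf x_0$, the strategy starts in the mode

$$\boldsymbol\xi_0=(\mathbf T_{q_0}(\mathbf x_0),q_0),\qquad q_0=\arg\max_{p\in\mathcal Q}h_p(\mathbf x_0). \tag{7}$$

In mode $\boldsymbol\xi$, it applies $\mathbf u=\mathbf k_{\boldsymbol\xi}(\mathbf x)$ until the first instant, if any, at which

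$$g_{\boldsymbol\xi}(\mathbf x)\ge\sigma\quad\text{and}\quad h_q(\mathbf x)\ge0. \tag{8}$$

This may be the instant at which the mode is entered. The state $\mathbf x$ is then kept, and the mode jumps to

$$\boldsymbol\xi^+=(\mathbf T_{\hat q}(\mathbf x),\hat q). \tag{9}$$

Lemma 1 checks that (5) is well defined. Theorem 1 is [1, Theorem 3], with the bound on the number of jumps made explicit.

**Lemma 1.** *If $\mathbf x\in\mathcal C_q$ and $\bar{\mathbf x}\notin\mathcal C_q$, then $\hat{\mathbf x}=\mathbf T_q(\mathbf x)$ exists, and $\boldsymbol\xi=(\hat{\mathbf x},q)$ is a mode with $g_{\boldsymbol\xi}(\hat{\mathbf x})\ge\mu$.*

*Proof.* Suppose that the closed set in (5) is empty. Then $\mathbf n_p^\top\mathbf t_q\le0$ for all $p\in\hat{\mathcal Q}_q$. Since $q\neq\bar q$, taking $p=\bar q$ and using (4) gives $\mathbf n_q=-\mathbf v$, so $\hat{\mathcal Q}_q=\mathcal Q\setminus\{q\}$. As $\mathbf n_q^\top\mathbf t_q=0$ too, none of $h_1,\dots,h_Q$ increases along $\mathbf t_q$. Thus $\mathcal P$ contains a ray, contradicting boundedness.

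Hence $\tau$ exists, and (4)–(6) give $h_q(\hat{\mathbf x})=0$ and $h_{\hat q}(\hat{\mathbf x})\ge\mu$. ∎

**Theorem 1.** *In the setting of Section II, suppose that every mode has a subproblem controller, and let $0<\sigma<\mu$. Under the strategy (2)–(9), the set $\mathcal C$ is forward invariant and $\bar{\mathbf x}$ is an asymptotically stable equilibrium with region of attraction including $\mathcal C$. Every solution starting in $\mathcal C$ jumps at most $Q-1$ times.*

*Proof.* *Safety.* Let $\mathbf x_0\in\mathcal C$, so that $\mathbf x_0\in\mathcal C_{q_0}$. At any jump, (8) gives

$$h_{\hat q}(\mathbf x)>h_q(\mathbf x)\ge0. \tag{10}$$

Every mode is therefore entered from within its own half-space. Its target exists by Lemma 1, and by Definition 2 its flow exists and stays in $\mathcal C_q\subseteq\mathcal C$ while the mode lasts.

*Convergence.* Inequality (10) also shows that $\hat q\ne q$, so each jump strictly increases $\mathbf v^\top\mathbf n_q$ by (3). Hence there are at most $Q-1$ jumps, and a last mode $\boldsymbol\xi=(\hat{\mathbf x},q)$ lasts forever. In that mode, $\mathbf x(t)\to\hat{\mathbf x}$ within $\mathcal C_q$ while (8) fails, so

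$$g_{\boldsymbol\xi}(\hat{\mathbf x})=\lim_{t\to\infty}g_{\boldsymbol\xi}(\mathbf x(t))\le\sigma<\mu. \tag{11}$$

By Lemma 1, this forces $\bar{\mathbf x}\in\mathcal C_q$, and so $\hat{\mathbf x}=\bar{\mathbf x}$.

*Stability.* Let $\mathcal I$ be the set of maximizers of $p\mapsto h_p(\bar{\mathbf x})$. On every sufficiently small ball $\mathcal B$ centered at $\bar{\mathbf x}$, continuity gives

$$h_p<h_{\bar q}\quad(p\notin\mathcal I),\qquad\qquad h_p-h_q<\sigma\quad(p\in\mathcal Q,\ q\in\mathcal I).$$

By the first inequality, a solution starting in $\mathcal B$ has initial mode $(\bar{\mathbf x},q)$ with $q\in\mathcal I$. By the second, it cannot jump before leaving $\mathcal B$. Each of these finitely many modes has $\bar{\mathbf x}$ as a stable equilibrium, so there is a ball centered at $\bar{\mathbf x}$ from which none of their flows leaves $\mathcal B$. Solutions starting in that ball never jump and remain in $\mathcal B$. ∎

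### B. Subproblem Controller Design

In [1], subproblem controllers for fully actuated plants are designed through compatible CLF and CBF constraints. If only their existence is needed, standard feedback linearization [10] suffices.

**Corollary 1.** *If $\mathbf G(\mathbf x)$ has full row rank for all $\mathbf x$, then every mode has a subproblem controller, so Theorem 1 applies.*

*Proof.* The feedback

$$\mathbf k_{\boldsymbol\xi}(\mathbf x)=\mathbf G(\mathbf x)^\top\big(\mathbf G(\mathbf x)\mathbf G(\mathbf x)^\top\big)^{-1}\big(\hat{\mathbf x}-\mathbf x-\mathbf f(\mathbf x)\big)$$

is locally Lipschitz and yields $\mathbf x(t)=\hat{\mathbf x}+e^{-t}(\mathbf x(0)-\hat{\mathbf x})$. Thus $\hat{\mathbf x}$ is globally exponentially stable. The half-space $\mathcal C_q$ is forward invariant because it is convex and contains $\hat{\mathbf x}$. ∎

### C. A Switching Logic with at Most Two Jumps

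The proof of Theorem 1 also applies to a different logic, which needs neither the tangent vectors nor the minimization (5). Since $\mathcal P$ is bounded and $n\ge2$, some index $r$ satisfies $\mathbf n_r\ne\pm\mathbf v$. We make two changes:

- Replace the successor in (6) by $\hat q=r$ if $\mathbf n_q=-\mathbf v$, and by $\hat q=\bar q$ otherwise.
- When $\bar{\mathbf x}\notin\mathcal C_q$, replace the target (5) by any fixed solution of $h_q(\hat{\mathbf x})=0$ and $h_{\hat q}(\hat{\mathbf x})=\mu$.

**Corollary 2.** *Under the hypotheses of Theorem 1, the modified strategy solves Problem 1, and every solution starting in $\mathcal C$ jumps at most twice.*

*Proof.* If $\bar{\mathbf x}\notin\mathcal C_q$, then $q\ne\bar q$, so $\mathbf n_q$ and $\mathbf n_{\hat q}$ are linearly independent. The new target therefore exists and satisfies the conclusion of Lemma 1. Also, $\hat q\in\hat{\mathcal Q}_q$ for every $q$. The proof of Theorem 1 uses nothing else about the two replaced rules. Every index leads to $\bar q$ in at most two jumps, and the gap function vanishes identically when $q=\bar q$. ∎

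The targets of this logic may lie far from $\mathcal P$ when $\mathbf n_q$ and $\mathbf n_{\hat q}$ are nearly collinear.

## IV. Extension to Higher-Order Systems

Suppose that the plant has state $(\mathbf x,\boldsymbol\eta)$, as for the strict-feedback systems of [1]. The switching logic (2)–(9) still reads only $\mathbf x$, and jumps leave $(\mathbf x,\boldsymbol\eta)$ unchanged.

**Corollary 3.** *Assume that, whenever a mode $(\hat{\mathbf x},q)$ is entered with $h_q(\mathbf x)>0$, its controller generates a complete solution along which $h_q(\mathbf x(t))>0$ and $\mathbf x(t)\to\hat{\mathbf x}$. The controller gains may depend on the entry state. Then every hybrid solution with $\mathbf x_0\notin\mathcal P$ is complete, jumps at most $Q-1$ times, keeps $\mathbf x(t)$ outside $\mathcal P$, and satisfies $\mathbf x(t)\to\bar{\mathbf x}$.*

*Proof.* By (7) and (10), every mode is entered with $h_q(\mathbf x)>0$. The safety and convergence steps of Theorem 1 therefore apply, with the present assumption in place of Definition 2. ∎

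This is the safety and convergence part of [1, Theorem 4]. We make no claim about Lyapunov stability in this extension.

## V. Examples and Comparison

### A. Illustrative Examples

Consider $\dot{\mathbf x}=\mathbf u$ in the plane and the square $\mathcal P=[-1,1]^2$, whose right and top facets are given by $h_1(\mathbf x)=x_1-1$ and $h_2(\mathbf x)=x_2-1$. The feedback

$$\mathbf k_{\boldsymbol\xi}(\mathbf x)=-\operatorname{diag}(1,2)(\mathbf x-\hat{\mathbf x})$$

drives each coordinate monotonically and exponentially to its target value, so it is a subproblem controller for every mode. Both examples have $\bar q=1$, $q_0=2$, and initial gap function $x_1-x_2$.

**Example 1 (The Condition $\sigma<\mu$ Is Needed).** Take $\bar{\mathbf x}=(3,0)$, $\mathbf x_0=(0,2)$, and $\sigma=\mu=1$. The first target is $(2,1)$. Along the flow, the gap equals $1-2e^{-t}-e^{-2t}<\sigma$. No jump occurs, and the state converges to $(2,1)$ instead of the goal.

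**Example 2 (A Jump After the Goal Becomes the Target).** Take $\bar{\mathbf x}=(3,2)$, $\mathbf x_0=(9,10)$, $\sigma=2$, and $\mu=3$. The first target is already $\bar{\mathbf x}$, and $h_{\bar q}(\bar{\mathbf x})-h_{q_0}(\bar{\mathbf x})=1<\sigma$. However, the gap along the flow equals $1+6e^{-t}-8e^{-2t}$. It reaches $\sigma$ at $t=\ln2$, and the system jumps.

### B. Comparison with Previous Work

Both proofs rely on the feasibility of (5), the safety of jumps, and the ordering of the facets. They differ in how they obtain convergence.

The proof in [1] has two phases. Before the goal becomes the target, it applies a finite-time reachability lemma in each mode. Afterwards, it predicts the remaining jumps by comparing $h_{\bar q}(\bar{\mathbf x})-h_q(\bar{\mathbf x})$ with $\sigma$. The single line (11) replaces both phases. It is the reachability idea in contrapositive form, and because it is applied to the last mode, no later jumps remain to be analyzed.

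Dropping the second phase also removes an inaccuracy. That phase asserts that no further jump occurs when $h_{\bar q}(\bar{\mathbf x})-h_q(\bar{\mathbf x})\le\sigma$, and Example 2 shows that one can occur. The theorem itself is unaffected.

Two parts of our proof supply details absent from [1]. Lemma 1 uses boundedness to justify feasibility for a facet with normal $-\mathbf v$, which is asserted there from $n\ge2$. The stability step establishes the remaining requirement of Definition 1.

## VI. Conclusion

The main theorem of [1] follows from the feasibility of the target rule, one inequality at jumps, one limit in the last mode, and the absence of jumps for solutions starting near the goal. The same argument validates a modified logic with at most two jumps. Under corresponding assumptions on the subproblem controllers, it also gives safety and convergence for higher-order plants.

All of these results concern a single polytope. With several obstacles, a half-space that avoids one may meet another, so an extension would need different safe regions and a new ordering of them.
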